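\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\title{Depth and Width Dependence of $\mu$P Learning Rates\\ in ReLU MLPs Beyond Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal update ($\mu$P) learning rate $\eta^*$ of a ReLU network of width $n$ and depth $L$ is the rate at which one step of gradient descent changes the pre-activations by $1$ in mean square. Jelassi et al.\ obtained $\eta^*\asymp L^{-3/2}$ for $L=O(n)$ by linearizing this change in the learning rate. For networks with one output, we determine $\eta^*$ for the actual change, up to constant factors, throughout the same range. There is a phase transition at $L^2=\frac{2}{15}n\log n$. Below it, $\eta^*\sim c_*L^{-5/6}$ with an explicit constant $c_*$. Above it, $\eta^*$ is governed by rare initializations and depends strongly on the width. It is exponentially small, with an explicit rate, when $L$ is proportional to $n$. We also find the limiting distribution of the update, which shows that for typical initializations the relevant scale remains $L^{-5/6}$ even at proportional depth.
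\end{abstract}

\section{Introduction}
Learning rates are usually tuned on a small network and then carried over to a large one by a scaling rule. The maximal update heuristic \cite{YH,TPV} is a standard source of such rules: it asks that one gradient step move the hidden pre-activations by an amount of order one. Jelassi et al.\ \cite{J} applied it to depth and found the rule $L^{-3/2}$. Their computation keeps the part of the update that is linear in the learning rate. In a deep network the remaining terms are not negligible, and the purpose of this article is to solve the same problem with all of them included.

\subsection{Overview of the $\mu$P Criterion and Earlier Work}
Consider a fully connected network with input $x\in\R^n$, with $L$ hidden layers of width $n$, and with one output:
\begin{equation}\label{eq:net}
z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)})\quad(1\le \ell\le L),\qquad \sigma(t)=\max\{0,t\}.
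\end{equation}
The weights are independent and follow the mean-field initialization
\begin{equation}\label{eq:init}
W^{(\ell)}_{ij}\sim\mathcal N(0,2/n)\quad(\ell\le L),\qquad W^{(L+1)}_{1j}\sim\mathcal N(0,1/n^2).
\end{equation}
Fix a datapoint $(x,y)$ with $|x|^2=n$ and $y=\pm1$, where $|\cdot|$ is the Euclidean norm. Take one step of gradient descent with learning rate $\eta$ on the loss $\frac12(z^{(L+1)}-y)^2$, using $\sigma'(0)=0$. Let $\wt z^{(\ell)}$ be the pre-activations of the updated network at $x$, and put $\Delta z^{(\ell)}=\wt z^{(\ell)}-z^{(\ell)}$. The $\mu$P learning rate of \cite{J}, measured at the last hidden layer, is
\begin{equation}\label{eq:def}
\eta^*=\inf\{\eta\ge0:\ U(\eta)=1\},\qquad U(\eta):=\E\big[(\Delta z_i^{(L)})^2\big]=\tfrac1n\E|\Delta z^{(L)}|^2 .
\end{equation}
The function $U$ is continuous by dominated convergence, and $U(0)=0$. The network in \cite{J} is introduced with $n$ outputs, while the proof there allows any output dimension and computes with a single output coordinate. We treat one output throughout.

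Theorem 1.1 of \cite{J} gives a mean squared update of order $\eta^2L^3$ whenever $L\le c_1n$. Its proof begins by replacing $\Delta z^{(\ell)}$ with its first-order Taylor expansion in the weights, so it describes the coefficient of $\eta^2$ in $U(\eta)$ at $\eta=0$. The resulting $L^{-3/2}$ rule has since been extended, also at first order, to networks on directed acyclic graphs \cite{Chen} and to convolutional, residual and attention networks \cite{Zhang,Wu}. Chizat and Netrapalli \cite{CN} interpret it, for infinitesimal steps, through the angle between the feature update and the backward pass. Finite steps have been analyzed at fixed depth and large width \cite{YH,Hayou}. In particular, Hayou \cite{Hayou} uses the fact that a linear network after a step is a polynomial in $\eta$. At initialization, Hanin and Nica \cite{HN} showed that activations and gradients have approximately log-normal norms when $L$ is proportional to $n$. None of these results determines \eqref{eq:def} as the depth grows.

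\subsection{Main Result: The $\mu$P Learning Rate of a Full Gradient Step}
Let $X=\frac2n|\sigma(u)|^2$ with $u\sim\mathcal N(0,I_n)$. This is the factor by which one random layer multiplies a squared norm. Define
\begin{equation}\label{eq:M}
M_k:=\E X^k=2^{-n}\sum_{m=0}^n\binom nm\prod_{j=0}^{k-1}\frac{2m+4j}{n},\qquad
\bar\eta:=\sqrt{\frac{n}{L\,M_{2L}}}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $c_1>0$ there are $c,C,L_0>0$ such that, whenever $L_0\le L\le c_1n$,
\begin{equation}\label{eq:main}
c\,\min\{L^{-5/6},\bar\eta\}\ \le\ \eta^*\ \le\ C\min\{L^{-5/6},\bar\eta\}.
\end{equation}
Moreover, the following hold as $n,L\to\infty$.
\begin{enumerate}
\item[(i)] If $\limsup \frac{L^2}{n\log n}<\frac2{15}$, then
\[
L^{5/6}\eta^*\ \longrightarrow\ c_*:=\Big(\frac{18}{\pi^4}\Big)^{1/6}\Big(2\log\big(1+2^{-1/2}\big)\Big)^{5/6}\approx0.80 .
\]
\item[(ii)] If $\liminf \frac{L^2}{n\log n}>\frac2{15}$ and $L=o(n)$, then $\eta^*=n^{1/4}\exp\big(-(5+o(1))L^2/n\big)$.
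\item[(iii)] If $L/n\to\tau\in(0,\infty)$, then $\eta^*=\exp\big(-(\Phi(\tau)+o(1))n\big)$, where
\[
\Phi(\tau)=\frac12\max_{0\le w\le1}\Big\{\int_0^{2\tau}\log(1+w+4\xi)\,d\xi-\tfrac{1+w}2\log(1+w)-\tfrac{1-w}2\log(1-w)\Big\}>0 .
\]
\end{enumerate}
\end{theorem}

Thus $L^{-3/2}$ underestimates $\eta^*$ by a factor of order $L^{2/3}$ in regime (i), and overestimates it exponentially in regime (iii). Independence of the width already fails at depth of order $\sqrt{n\log n}$.

The second theorem, which is used to prove the first, shows that the transition is invisible for typical initializations. Let $B,B'$ be standard Brownian motions with correlation $1/5$, and let $Z$ be an independent standard Gaussian. For $\tau,\nu\ge0$ and $\xi\in[0,1]$ set
\begin{gather*}
\mathcal X=e^{\sqrt{5\tau}B_1-5\tau/2},\qquad \mathcal P(\xi)=e^{\sqrt{5\tau}(B'_\xi-B_\xi)-2\tau\xi},\qquad
\mathcal Q(\xi)=\mathcal P(\xi)\Big(1+2\tau Z^2\int_0^\xi\frac{d\xi'}{\mathcal P(\xi')}\Big),\\
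\mathfrak a(\xi)=\Big(\frac{2\pi^2}3\Big)^{1/5}\Big(\frac{\nu^2\mathcal X\mathcal Q(\xi)}2\Big)^{3/10},\qquad
I=\int_0^1\Big(\frac{\mathfrak a(\xi)^2}2+Z\,\mathfrak a(\xi)\sqrt{\frac{2\tau}{\mathcal Q(\xi)}}\Big)d\xi .
\end{gather*}

\begin{theorem}\label{thm:law}
If $L\to\infty$, $L/n\to\tau\in[0,\infty)$ and $\eta L^{5/6}\to\nu\in[0,\infty)$, then
\[
\tfrac1n|\Delta z^{(L)}|^2\ \longrightarrow\ 2\mathcal X\,(e^{I}-1)^2\qquad\text{in distribution.}
\]
For $\tau=0$ the limit is deterministic, with $\mathcal X=1$ and $I=\frac12(\pi^4/18)^{1/5}\nu^{6/5}$.
\end{theorem}

Informally, the two terms in \eqref{eq:main} arise as follows. Let $t$ be the sine of the angle between the old and new activations in a layer, and let $a$ be the relative size of the update along the backward pass. In a wide network these evolve with depth like
\[
\frac{d(t^2)}{d\ell}=a^2-\frac{2}{3\pi}t^3,\qquad \frac{da}{d\ell}=\frac\eta{\sqrt2}-\frac{at}{\pi}.
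\]
The negative terms come from neurons that switch on or off during the step. Without them $t^2\asymp\eta^2\ell^3$, as in \cite{J}. With them $a$ saturates at order $\eta^{3/5}$. The squared norm then grows by a factor of about $1+a^2$ per layer, which gives the condition $L\eta^{6/5}\asymp1$. On the other hand, if the gradient happens to be large, it is large in all $L$ layers at once and the $L$ weight updates multiply. So $U$ also sees moments of order $2L$ of the gradient, and these produce $\bar\eta$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:law}}

\subsection{Notation and Problem Setting}
We assume $L\le c_1n$ with $L$ large, and by symmetry $y=1$. The positive constants $c,C$ may change from line to line. They and all implied constants are absolute in Lemmas \ref{lem:typical}--\ref{lem:lyap}, and may depend on $c_1$ elsewhere. For a random variable $S$ we write $\|S\|_k=(\E|S|^k)^{1/k}$. On $\R^n$ we use
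\[
\ip pq=\frac2n\sum_ip_iq_i,\qquad \|p\|^2=\ip pp .
\]
Unit vectors are understood in this norm, and $P_p^\perp$ is the projection orthogonal to $p$. For a fixed unit vector $p$ and $\ell\le L$, each of $W^{(\ell)}p$ and $(W^{(\ell)})^Tp$ is a standard Gaussian vector.

Write $h^{(0)}=x$, $h^{(\ell)}=\sigma(z^{(\ell)})$, $f=z^{(L+1)}$ and $g^{(\ell)}=\nabla_{z^{(\ell)}}f$. The step adds $\eta(1-f)g^{(\ell)}(h^{(\ell-1)})^T$ to $W^{(\ell)}$. This matrix has operator norm $|\eps_\ell|\le\eta\Gamma$, where
\[
G_\ell=|g^{(\ell)}|\,|h^{(\ell-1)}|,\qquad \eps_\ell=\eta(1-f)G_\ell,\qquad \Gamma=|1-f|\max_{\ell\le L}G_\ell .
\]
To a triple $(u,\zeta,\omega)$ of independent standard Gaussian vectors in $\R^n$ we attach
\[
\chi=\mathrm{diag}(1_{\{u_i>0\}}),\quad X=\|\chi u\|^2,\quad p=\frac{\chi u}{\sqrt X},\quad
Y=\|\chi P_p^\perp\zeta\|^2,\quad q=\frac{\chi P_p^\perp\zeta}{\sqrt Y},
\]
with $0/0=0$. Given that $\chi$ has rank $m\ge1$, the variables $nX/2$ and $nY/2$ are independent and chi-squared with $m$ and $m-1$ degrees of freedom.

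We will have one such triple for each layer $\ell\le L$. Put $\Pi=\prod_{\ell\le L}X_\ell$ and $\mathcal A=\{\Pi>0\}$, so that $\PP(\mathcal A^c)\le L2^{-n}$. On $\mathcal A$ define, going down from layer $L$,
\begin{equation}\label{eq:back}
\beta_L=\ip{p_L}{\zeta_L},\quad \beta_\ell=\rho_{\ell+1}\sqrt{X_{\ell+1}},\quad
\rho_\ell=\frac{\beta_\ell}{\sqrt{\beta_\ell^2+Y_\ell}},\quad e_\ell=\rho_\ell p_\ell+\sqrt{1-\rho_\ell^2}\,q_\ell .
\end{equation}
Off $\mathcal A$ set $\rho_\ell=0$. Given $\mathcal A$, the variable $Z=\sqrt{n/2}\,\beta_L$ is a standard Gaussian, independent of all the $u_\ell$, $P^\perp_{p_\ell}\zeta_\ell$ and $\omega_\ell$. Next define, going up from $\theta_1=b_0=0$,
\begin{equation}\label{eq:chain}
\begin{gathered}
a_\ell=b_{\ell-1}+\eps_\ell\cos\theta_\ell,\qquad
v_\ell=\cos\theta_\ell\,u_\ell+\sin\theta_\ell\,P^\perp_{e_\ell}\omega_\ell+a_\ell e_\ell,\\
\cos\theta_{\ell+1}=\frac{\ip{p_\ell}{\sigma(v_\ell)}}{\|\sigma(v_\ell)\|},\qquad
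b_\ell=\frac{\ip{P^\perp_{p_\ell}\zeta_\ell}{\sigma(v_\ell)}}{\|\sigma(v_\ell)\|}.
\end{gathered}
\end{equation}
Here $\theta_{\ell+1}\in[0,\pi/2]$, and we set $\theta_{\ell+1}=b_\ell=0$ if $\sigma(v_\ell)=0$. We abbreviate
\[
\gamma_\ell=\cos\theta_\ell,\qquad t_\ell=\sin\theta_\ell,\qquad s_\ell=\sqrt{t_\ell^2+a_\ell^2}.
\]

\subsection{Proof Details}
The first lemma says that \eqref{eq:chain} describes the updated network exactly, at every width and depth. It uses the Gaussian conditioning technique of \cite{Bolt,BM}, which also underlies \cite{YH}.

\begin{lemma}\label{lem:rep}
The network can be coupled with independent triples $(u_\ell,\zeta_\ell,\omega_\ell)_{\ell\le L}$ so that $z^{(\ell)}=(2\prod_{j<\ell}X_j)^{1/2}u_\ell$, the update vanishes off $\mathcal A$, and almost surely on $\mathcal A$
\begin{equation}\label{eq:rep}
f=Z\sqrt{\Pi/n},\qquad g^{(\ell)}=\|g^{(\ell)}\|e_\ell,\qquad \wt z^{(\ell)}=\sqrt2\,\Big(\prod_{j<\ell}\|\sigma(v_j)\|\Big)v_\ell .
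\end{equation}
Moreover, with the convention $G_{L+1}^2=\Pi/2$, on $\mathcal A$ we have
\begin{equation}\label{eq:G}
\rho_\ell\sqrt{X_\ell}\,G_\ell=f,\qquad X_\ell G_\ell^2=f^2+Y_\ell G_{\ell+1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We reveal the weights in three passes. Each query is a linear function of one weight matrix, with coefficients determined by earlier answers. The unrevealed orthogonal component of each matrix therefore stays Gaussian and independent of the answers. Components of the triples that are not determined in this way are filled in with independent Gaussians.

The forward pass reveals $u_\ell=W^{(\ell)}p_{\ell-1}$, where $p_0=x/\sqrt2$. This gives the formula for $z^{(\ell)}$. If some $X_\ell=0$, then $h^{(L)}=0$ and every gradient vanishes. Assume from now on that $\mathcal A$ holds.

The backward pass first reveals $\zeta_L=n(W^{(L+1)})^T$. This gives $f=\beta_L\sqrt{\Pi/2}$ and $ng^{(L)}=\beta_Lp_L+\sqrt{Y_L}\,q_L$. For $\ell=L-1,\dots,1$ it then reveals $P^\perp_{p_\ell}(W^{(\ell+1)})^Te_{\ell+1}=P^\perp_{p_\ell}\zeta_\ell$. The component of $(W^{(\ell+1)})^Te_{\ell+1}$ along $p_\ell$ is already known to be $\ip{e_{\ell+1}}{u_{\ell+1}}=\beta_\ell$. Hence
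\[
g^{(\ell)}=\|g^{(\ell+1)}\|\big(\beta_\ell p_\ell+\sqrt{Y_\ell}\,q_\ell\big),
\]
which is a positive multiple of $e_\ell$. It follows that $X_\ell G_\ell^2=(\beta_\ell^2+Y_\ell)G_{\ell+1}^2$ for $\ell\le L$. Therefore $\rho_\ell\sqrt{X_\ell}G_\ell=\beta_\ell G_{\ell+1}$. By \eqref{eq:back} this quantity does not depend on $\ell$, and it equals $f$ at $\ell=L$. This proves \eqref{eq:G}.

For $\ell\ge2$, only $P^\perp_{e_\ell}W^{(\ell)}P^\perp_{p_{\ell-1}}$ is still unrevealed. The updated matrix in layer $\ell$ maps a vector $w$ to
\[
\ip{p_{\ell-1}}{w}(u_\ell+\eps_\ell e_\ell)+\ip{P^\perp_{p_{\ell-1}}\zeta_{\ell-1}}{w}\,e_\ell+P^\perp_{e_\ell}W^{(\ell)}P^\perp_{p_{\ell-1}}w .
\]
We have $\wt z^{(1)}=\sqrt2(u_1+\eps_1e_1)$. The third pass applies the last display successively to $w=\sigma(\wt z^{(\ell-1)})$ and reveals its final term as $\|P^\perp_{p_{\ell-1}}w\|P^\perp_{e_\ell}\omega_\ell$. This is the recursion \eqref{eq:chain}.
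\end{proof}

We next collect the estimates needed at initialization. Put $H=\sqrt L+1/\bar\eta$.

\begin{lemma}\label{lem:mom}
We have $M_k\le e^{5k^2/2n}$ for all integers $k\ge1$, and $\PP(|\rho_\ell|>w)\le2e^{-cnw^2}$ for all $w\ge0$. Moreover,
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_{2L}\le CH,\qquad \|\Gamma\|_k^{6/5}\le C\Big(1+\frac kLH^{6/5}\Big)\quad(1\le k\le 2L).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:M}, $M_k=\E\prod_{j<k}(1+S+4j/n)$, where $S$ is an average of $n$ independent fair signs. Hence $M_k\le e^{2k^2/n}\E e^{kS}\le e^{5k^2/2n}$. Restricting to $S\ge0$ gives $M_L\ge\frac12e^{cL^2/n}$. If $M_L>L$, the upper bound forces $L^2>n$, and then $M_{2L}\ge M_L^2$ gives $\bar\eta^{-2}\ge LM_L^2/n\ge M_L$. So in all cases
\begin{equation}\label{eq:H}
\tfrac12e^{cL^2/n}\le M_L\le H^2 .
\end{equation}

We now use the sign-flipping idea of Hanin and Nica \cite[Proposition 2]{HN}. Consider the linear network $h^{(\ell)}=\chi_\ell W^{(\ell)}h^{(\ell-1)}$ in which the diagonal entries of the $\chi_\ell$ are fair bits, independent of each other and of the weights. Put $S_0=I$. Choose diagonal sign matrices $S_\ell$ so that the positive coordinates of $S_\ell W^{(\ell)}h^{(\ell-1)}$ are exactly those selected by $\chi_\ell$, taking $S_\ell=I$ if $h^{(\ell-1)}=0$. By symmetry, the matrices $S_\ell W^{(\ell)}S_{\ell-1}$ and $W^{(L+1)}S_L$ again have the law \eqref{eq:init}. The ReLU network with these weights has activations $S_\ell h^{(\ell)}$, the same output and, on $\mathcal A$, gradients $S_\ell g^{(\ell)}$. It therefore suffices to prove the remaining bounds in the linear network.

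There, $g^{(\ell)}$ is $\chi_\ell$ times a rotation invariant vector independent of $(\chi_\ell,h^{(\ell)})$. Given that $\chi_\ell$ has rank $m$, the cosine $\rho_\ell$ between $g^{(\ell)}$ and $h^{(\ell)}$, when defined, is thus a coordinate of a uniform point on the unit sphere of $\R^m$. For $w\le1$ this gives $\PP(|\rho_\ell|>w)\le2\E e^{-mw^2/2}\le2e^{-cnw^2}$. For $w>1$ there is nothing to prove.

In the linear network we also have $|h^{(\ell-1)}|^2=n\prod_{j<\ell}X_j$ and $|g^{(\ell)}|^2=\frac1{2n}\prod_{j=\ell}^LX_j'$. Each of the sequences $(X_j)$, $(X_j')$ consists of independent copies of $X$, and for fixed $\ell$ the two products are independent. So $2G_\ell^2$ has the law of $\Pi$. Together with \eqref{eq:rep} and \eqref{eq:H}, this yields
\[
\|\Gamma\|_{2L}\le L^{1/2L}\max_\ell\big(\|G_\ell\|_{2L}+\|f\|_{4L}\|G_\ell\|_{4L}\big)
\le C\big(M_L^{1/2}+\sqrt{L/n}\,M_{2L}^{1/2}\big)\le CH .
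\]
Next use $\Gamma\le(1+|f|)\max_\ell|h^{(\ell-1)}|\max_\ell|g^{(\ell)}|$. H\"older's inequality, Doob's inequality for the two product martingales, and \eqref{eq:H} give
\[
\|\Gamma\|_k\le Ce^{CkL/n}\le C(2H)^{C'k/L}\qquad(1\le k\le2L).
\]
If $w=C'k/L\le1$, the second claim in \eqref{eq:Gamma} follows from the convexity bound $(2H)^{6w/5}\le1+w(2H)^{6/5}$. If $w>1$, it follows from $\|\Gamma\|_k\le\|\Gamma\|_{2L}$.
\end{proof}

The coefficients in \eqref{eq:chain} depend on all layers, so we need concentration estimates that are uniform in them. For a triple $(u,\zeta,\omega)$ and parameters $\theta\in[0,\pi/2]$, $|\alpha|\le\frac14$, $|a'|\le4$, write $\gamma=\cos\theta$, $t=\sin\theta$, $s'=\sqrt{t^2+a'^2}$ and
\begin{equation}\label{eq:family}
v=(\gamma+\alpha\chi)u+t\omega+a'\chi\zeta,\qquad \varphi=\sigma(v)-\chi v .
\end{equation}
Thus $\varphi_i=|v_i|1_{\{u_iv_i<0\}}$ records the neurons that switch. Put
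\[
F_1=\|\chi\varphi\|^2,\qquad F_2=\|(I-\chi)\varphi\|^2,\qquad F_3=\ip{\chi u}\varphi,\qquad F_4=\ip\zeta\varphi .
\]
Let $d=d(u,\zeta,\omega)$ be the least $w\ge n^{-1/2}$ for which both of the following hold.
\begin{itemize}
\item The Gram matrix of $\chi u,\chi\zeta,\chi\omega,(I-\chi)u,(I-\chi)\zeta,(I-\chi)\omega$ is entrywise within $w$ of the identity.
\item For all parameters, $|F_j-\E F_j|\le w(s'+w)^2$ for $j\le3$, and $|F_4-\E F_4|\le w(s'+w)^{3/2}$.
\end{itemize}

\begin{lemma}\label{lem:typical}
For $0\le w\le1$ we have $\PP(d>w)\le Cn^6e^{-cnw^2}$.
\end{lemma}

\begin{proof}
We may assume that $w$ exceeds a large multiple of $n^{-1/2}$. The Gram matrix is handled by Bernstein's inequality.

Fix the parameters and let $R_i^2=\omega_i^2+\zeta_i^2$. Each $F_j$ is an average of $n$ i.i.d.\ terms, which vanish if $s'=0$. Otherwise divide the terms by $s'^2$ for $j\le3$ and by $s'$ for $j=4$. If $s'\le\frac12$, the coefficient of $u_i$ in $v_i$ is at least $\frac12$, so $\varphi_i\le s'R_i1_{\{|u_i|\le2s'R_i\}}$. The normalized terms are then bounded by $CR_i^21_{\{|u_i|\le2s'R_i\}}$. If $s'>\frac12$, they are bounded by $C(u_i^2+R_i^2)$. In both cases their $k$-th absolute moments are at most $s'C^kk!$. By Bernstein's inequality, for every $w'>0$ the normalized average is within $C(\sqrt{s'}\,w'+w'^2)$ of its mean with probability at least $1-2e^{-nw'^2}$. Taking $w'=cw$ gives the required inequalities, with any prescribed small constant on the right, at this parameter value.

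Take a union bound over an $n^{-2}$-net of the parameters, which has $O(n^6)$ points. When the Gram condition holds, $\|u\|,\|\zeta\|,\|\omega\|\le2$, so $F_j$ is $C$-Lipschitz in the parameters. The same is true of $\E F_j$ and $s'$. Passing from the net to all parameters therefore costs $Cn^{-2}\le w^3/2$.
\end{proof}

Write $d_\ell=d(u_\ell,\zeta_\ell,\omega_\ell)$ and $D_*=\max_\ell\max\{d_\ell,|\rho_\ell|\}$. Lemmas \ref{lem:mom} and \ref{lem:typical} give
\begin{equation}\label{eq:Dtail}
\PP(D_*>w)\le Cn^7e^{-cnw^2}\qquad(0\le w\le1).
\end{equation}
To compute the means $\E F_j$, let $\psi(\gamma,w)\in[0,\pi]$ be the polar angle of a point $(\gamma,w)$ with $w\ge0$, and put
\[
J(\gamma,w)=\frac{(\gamma^2+w^2)\psi(\gamma,w)-\gamma w}{\pi},\qquad K(\gamma,w)=\frac{w-\gamma\,\psi(\gamma,w)}{\pi}.
\]
Integration in polar coordinates, as for the arc-cosine kernels of \cite{CS}, and Gaussian integration by parts for $F_4$ give
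\begin{equation}\label{eq:means}
\E F_1=J(\gamma+\alpha,s'),\quad \E F_2=J(\gamma,t),\quad \E F_3=K(\gamma+\alpha,s'),\quad \E F_4=-\frac{a'}\pi\psi(\gamma+\alpha,s').
\end{equation}
On $\mathcal A$, define
\[
N_\ell=1+a_\ell^2-J(\gamma_\ell,s_\ell)+J(\gamma_\ell,t_\ell),\qquad
\Lambda_\ell=\frac{\gamma_\ell t_\ell}{N_\ell}\ip{p_\ell}{\omega_\ell},
\]
and set $\Lambda_\ell=0$ off $\mathcal A$. Since $\partial_wJ=2w\psi/\pi$, we have
\begin{equation}\label{eq:N}
0\le 1+a_\ell^2-N_\ell\le a_\ell^2\,\psi(\gamma_\ell,s_\ell)/\pi\le a_\ell^2/2 .
\end{equation}
In particular $N_\ell\ge1$. Given all the $u_j,\zeta_j$ and $\omega_1,\dots,\omega_{\ell-1}$, the variable $\Lambda_\ell$ is therefore a centered Gaussian with variance at most $2t_\ell^2/n$.

\begin{lemma}\label{lem:layer}
There is an absolute constant $\delta_0\in(0,\frac12)$ with the following property. Suppose that $\mathcal A$ holds, $|a_\ell|\le3$ and $\max\{d_\ell,|\rho_\ell|\}\le D\le\delta_0$. Drop the index $\ell$, and put $E=D(s+D)^2$ and $E'=D|a|+D(s+D)^{3/2}$. Then
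\begin{gather}
t_{\ell+1}^2=s^2-\tfrac{2}{3\pi}s^3+O(a^2s+s^4+E),\qquad t_{\ell+1}^2\le s^2-cs^3+CE,\label{eq:t}\\
b=(1-s/\pi)a+O(|a|s^2+E'),\qquad |b|\le(1-cs)|a|+CE',\label{eq:b}\\
\log\big(\|\sigma(v)\|^2/X\big)=a^2+2a\rho+2\Lambda+O(a^2s+E).\label{eq:norm}
\end{gather}
\end{lemma}

\begin{proof}
The Gram condition gives $X,Y=1+O(D)$. It also shows that $\ip p\zeta$, $\ip p\omega$, $\ip q\omega$ and $\ip e\omega$ are $O(D)$. Thus $e=O(D)\chi u+(1+O(D))\chi\zeta$ with scalar coefficients. Since $v=\gamma u+t\omega+(a-t\ip e\omega)e$, the vector $v$ has the form \eqref{eq:family} with $\alpha$, $a'-a$ and $s'-s$ all $O(sD)$.

Write $\psi,K$ for the values at $(\gamma,s)$. This point has squared length $1+a^2\in[1,10]$, so $\psi\asymp s$. Within distance $O(sD)$ of it, the gradient of the polar angle is $O(1)$ and the gradients of $J$ and $K$ are $O(s)$. So \eqref{eq:means} and the definition of $d$ give
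\[
F_1=J(\gamma,s)+O(E),\quad F_2=J(\gamma,t)+O(E),\quad F_3=K+O(E),\quad F_4=-a\psi/\pi+O(E').
\]
Let $v^\circ=v-\gamma u$. Because $\chi e=e$, we have $\|\chi v^\circ\|^2=t^2(\|\chi\omega\|^2-\ip e\omega^2)+a^2=s^2+O(E)$. Also
\[
r:=\ip p{v^\circ}/\sqrt X=t\ip p\omega+a\rho+O(sD^2)=O(sD).
\]
Now use the identities $\|\sigma(v)\|^2=\|\chi v\|^2-F_1+F_2$ and $\ip p{\sigma(v)}=\ip pv+F_3/\sqrt X$, together with $\chi v=\gamma\sqrt Xp+\chi v^\circ$. They yield
\begin{equation}\label{eq:two}
\|\sigma(v)\|^2/X=N+2\gamma r+O(E),\qquad \ip p{\sigma(v)}/\sqrt X=\gamma+K+r+O(E).
\end{equation}
By \eqref{eq:N}, $N=1+a^2+O(a^2s)$, so the first formula implies \eqref{eq:norm}. When we subtract the square of the second formula from the first, the terms $2\gamma r$ cancel, while $Kr$ and $r^2$ are $O(E)$. Since $N-(\gamma+K)^2=O(s^2)$, we obtain
\[
t_{\ell+1}^2=\frac{N-(\gamma+K)^2}{N}+O(E)=\frac{s^2-(1+a^2-N)-K(2\gamma+K)}{N}+O(E).
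\]
Here $K=\sqrt{1+a^2}\,(\sin\psi-\psi\cos\psi)/\pi$ and $\psi=s+O(s^3)$. Thus $K\asymp s^3$ and $K=s^3/(3\pi)+O(s^4)$. Moreover $\gamma=1+O(s^2)$, and $2\gamma+K\ge c$ because $\gamma^2+s^2\ge1$. With \eqref{eq:N}, this proves both parts of \eqref{eq:t}.

Finally, $\ip qu=0$ and $\ip q{P_e^\perp\omega}=\rho^2\ip q\omega-\rho\sqrt{1-\rho^2}\ip p\omega=O(D^2)$. Therefore
\[
\ip{P_p^\perp\zeta}{\sigma(v)}=\sqrt Y\ip qv+F_4-\ip p\zeta F_3/\sqrt X=(1-\psi/\pi)a+O(E').
\]
Dividing by $\|\sigma(v)\|=\sqrt N(1+O(D))$ proves \eqref{eq:b}.
\end{proof}

The next lemma shows that the recursion stays near the origin, and returns there from any bounded state.

\begin{lemma}\label{lem:lyap}
There is an absolute constant $C_0\ge2$ with the following property. Let $0<\lambda\le1$, and suppose that $\mathcal A$ holds and
\[
\max\{d_\ell,|\rho_\ell|\}\le\min\{\lambda,\delta_0\},\qquad |\eps_\ell|\le\lambda^{5/2}\qquad(\ell_0\le\ell\le\ell_1).
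\]
Suppose also that either $\ell_0=1$, or else $d_{\ell_0-1}\le\delta_0$ and $\ell_1-\ell_0\ge C_0\lambda^{-3}$. Then $|a_\ell|\le3$ on $[\ell_0,\ell_1]$, $s_{\ell_1}\le C\lambda$ and $|a_{\ell_1}|\le C\lambda^{3/2}$.
\end{lemma}

\begin{proof}
Since $b_0=0$, and $|b_j|\le\|\zeta_j\|\le2$ whenever $d_j\le\delta_0$, we have $|a_\ell|\le3$ on $[\ell_0,\ell_1]$. Fix $\ell\in[\ell_0,\ell_1)$. Write $A=|a_\ell|^{4/3}$, $T=t_\ell^2$, $s=s_\ell$ and $\mathcal E=\lambda(A+T+\lambda^2)$, and mark the values at layer $\ell+1$ by a subscript $+$. Apply Lemma \ref{lem:layer} with $D=\min\{\lambda,\delta_0\}$. We have $s^2=T+A^{3/2}\le C(A+T)$, $E\le C\mathcal E$ and $E'+|\eps_{\ell+1}|\le C\lambda(A+T+\lambda^2)^{3/4}$. Hence
\begin{gather*}
A_+\le(1-cs)A+C\mathcal E,\\
T+A^{3/2}-Cs(A+T)-C\mathcal E\ \le\ T_+\ \le\ T+A^{3/2}-cT^{3/2}+C\mathcal E .
\end{gather*}
Choose a small absolute constant $\mu_1$, then a much smaller one $\mu_2$, and set
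\[
V=\max\{A-\mu_2T,\ \mu_1T\}.
\]
Then $V\asymp A+T$, and in particular $V\le C$. We claim that
\begin{equation}\label{eq:V}
V_+\le V-cV^{3/2}+C\mathcal E .
\end{equation}
Consider the first entry of the maximum. If $A\ge\mu_1T/2$, then by the choice of $\mu_2$
\[
A_+-\mu_2T_+\le V-\mu_2A^{3/2}-s\big(cA-C\mu_2(A+T)\big)+C\mathcal E\le V-\mu_2A^{3/2}+C\mathcal E,
\]
and $A\asymp V$. If $A<\mu_1T/2$, then $A_+-\mu_2T_+\le A+C\mathcal E\le V/2+C\mathcal E$.

Consider the second entry. If $A\le4\mu_1T$, then by the choice of $\mu_1$ we have $\mu_1T_+\le V-\frac c2\mu_1T^{3/2}+C\mathcal E$, and $T\asymp V$. If $A>4\mu_1T$, then $V\ge3A/4$ and
\[
\mu_1T_+\le A/4+\mu_1A^{3/2}+C\mathcal E\le A/2+C\mathcal E\le 2V/3+C\mathcal E .
\]
Since $V$ is bounded, these four estimates prove \eqref{eq:V}.

As $\mathcal E\le C\lambda(V+\lambda^2)$, there are constants $1\le C_1\le C_2$ such that $V\ge C_1\lambda^2$ implies $V_+\le V-\lambda^3$, while $V\le C_1\lambda^2$ implies $V_+\le C_2\lambda^2$. So the set $\{V\le C_2\lambda^2\}$ is invariant and is reached within $C_0\lambda^{-3}$ layers. At layer $1$ we start inside it, because there $V=|\eps_1|^{4/3}\le\lambda^2$.
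\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
We work on $\mathcal A$, whose probability tends to one. The pairs $(X_\ell,Y_\ell)$ are i.i.d. Their chi-squared description gives
\[
\E X=1,\quad n(\E Y-1)\to-2,\quad n\operatorname{Var}X=5,\quad n\operatorname{Var}Y\to5,\quad n\operatorname{Cov}(X,Y)\to1,
\]
and $\E|X-1|^k+\E|Y-1|^k=O(n^{-k/2})$ for $k=3,4$. Put $\ell_\xi=\max\{1,\lceil(1-\xi)L\rceil\}$. Expand the logarithms to second order and apply Donsker's theorem to the sums over $j\ge\ell_\xi$. This shows that $(\Pi,\prod_{j\ge\ell_\xi}Y_j/X_j,Z)$ converges in law to $(\mathcal X,\mathcal P(\xi),Z)$, in the uniform topology in $\xi$. Solving \eqref{eq:G} gives
\[
G_\ell^2=\frac\Pi2\Big(\prod_{j\ge\ell}\frac{Y_j}{X_j}\Big)\Big(1+\frac{2Z^2}n\sum_{k=\ell}^L\frac1{X_k}\prod_{j\ge k}\frac{X_j}{Y_j}\Big).
\]
Since $f\to0$, it follows that, jointly and uniformly in $\xi$,
\begin{equation}\label{eq:env}
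L^{5/6}\eps_{\ell_\xi}\to\bar\eps(\xi):=\nu\sqrt{\mathcal X\mathcal Q(\xi)/2},\qquad
\sqrt L\,\rho_{\ell_\xi}\to Z\sqrt{2\tau/\mathcal Q(\xi)} .
\end{equation}
Let $\kappa=L^{-1/3}$. By \eqref{eq:Dtail}, $D_*/\kappa\to0$ in probability. Lemma \ref{lem:lyap}, with $\ell_0=1$ and $\lambda=(\eta\Gamma)^{2/5}+D_*$, then shows that $\max_\ell s_\ell/\kappa$ is tight. So the total conditional variance of the martingale $\sum_{\ell<L}\Lambda_\ell$ tends to zero in probability, and hence so does the martingale. By Skorokhod's representation theorem we may assume that all these convergences hold almost surely. The rest of the argument is deterministic.

By Lemma \ref{lem:lyap}, $s_\ell=O(\kappa)$ and $a_\ell=O(\kappa^{3/2})$ uniformly in $\ell$. We claim that
\begin{equation}\label{eq:track}
\sqrt L\,a_{\ell_\xi}\to\mathfrak a(\xi)\qquad\text{for each }\xi\in(0,1).
\end{equation}
If $\nu=0$, this follows from $\lambda=o(\kappa)$. Let $\nu>0$, so that $\bar\eps=\bar\eps(\xi)>0$. By \eqref{eq:t} and \eqref{eq:b}, uniformly in $\ell$,
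\[
t_{\ell+1}^2-t_\ell^2=a_\ell^2-\tfrac2{3\pi}t_\ell^3+o(\kappa^3),\qquad
a_{\ell+1}-a_\ell=\eps_{\ell+1}-\tfrac1\pi a_\ell t_\ell+o(\kappa^{5/2}).
\]
View $(\kappa^{-2}t_\ell^2,\kappa^{-3/2}a_\ell)$ as a function of $\kappa(\ell-\ell_\xi)$ and interpolate linearly. These functions are uniformly bounded and uniformly Lipschitz, on intervals that exhaust $\R$. Since $1/\kappa=o(L)$, every locally uniform subsequential limit $(t^2,a)$ is a bounded solution, on all of $\R$, of
\[
(t^2)'=a^2-\tfrac2{3\pi}t^3,\qquad a'=\bar\eps-\tfrac1\pi at,\qquad t\ge0 .
\]
Both derivatives are uniformly continuous. Each therefore tends to zero along any sequence on which the corresponding function approaches its supremum or infimum. Writing $a^\pm,t^\pm$ for the suprema and infima, we get
\[
a^+t^-\le\pi\bar\eps\le a^-t^+,\qquad 0<(a^-)^2\le\tfrac2{3\pi}(t^-)^3,\qquad \tfrac2{3\pi}(t^+)^3\le(a^+)^2 .
\]
Hence $a^+/a^-\le t^+/t^-\le(a^+/a^-)^{2/3}$, and the solution is constant. Solving the two equations gives $a^5=\frac{2\pi^2}3\bar\eps^{\,3}$. By the Arzel\`a--Ascoli theorem, this proves \eqref{eq:track}.

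Let $R^2=\prod_{\ell<L}\|\sigma(v_\ell)\|^2/X_\ell$ and sum \eqref{eq:norm}. The errors add up to $L\cdot o(\kappa^3)=o(1)$. By \eqref{eq:env}, \eqref{eq:track} and bounded convergence, $\log R\to I$. Finally $\|v_L-u_L\|\to0$ and $\|u_L\|^2\to2$, so Lemma \ref{lem:rep} gives
\[
\tfrac1n|\Delta z^{(L)}|^2=\Big(\prod_{\ell<L}X_\ell\Big)\|Rv_L-u_L\|^2\to2\mathcal X(e^I-1)^2.\qedhere
\]
\end{proof}

To pass from distributions to means we must control rare events. The next two propositions show that they become important exactly at the scale $\bar\eta$.

\begin{proposition}\label{prop:ui}
There is $c_0=c_0(c_1)>0$ such that $\frac1n|\Delta z^{(L)}|^2$ is uniformly integrable along every sequence with $L\to\infty$, $L\le c_1n$, $\eta=O(L^{-5/6})$ and $\eta\le c_0\bar\eta$.
\end{proposition}

\begin{proof}
The variable $\frac1n|z^{(L)}|^2$ has bounded second moment, since $M_2^L\le e^{10c_1}$. It therefore suffices to treat $\frac1n|\wt z^{(L)}|^2$ on $\mathcal A$. We will choose a small $\delta\le\delta_0$ depending on $c_1$, and then $c_0$ depending on $\delta$ and $c_1$. Constants that depend on $\delta$ are written $C_\delta$. For large $L$ we have $\eta H\le2c_0$.

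\emph{Step 1: large gradients.} Let $\overline W$ be the average of the operator norms of $W^{(1)},\dots,W^{(L)}$. Each of these norms has mean at most $2\sqrt2$, so Gaussian concentration gives $\|\overline W\|_{4L}\le C$. By the AM--GM inequality, $\frac1n|\wt z^{(L)}|^2\le(\overline W+\eta\Gamma)^{2L}$. The Cauchy--Schwarz and Markov inequalities and \eqref{eq:Gamma} now give, for small $c_0$,
\[
\E\big[\tfrac1n|\wt z^{(L)}|^2;\ \eta\Gamma>\delta\big]\le4^L\Big(C^{2L}(C\eta H/\delta)^{L}+(C\eta H)^{2L}\Big)\le2^{-L}.
\]
It remains to bound the second moment of $\frac1n|\wt z^{(L)}|^2$ on $\mathcal A\cap\{\eta\Gamma\le\delta\}$.

\emph{Step 2: a pathwise bound.} On this event put $D=\min\{D_*,\delta\}$ and $\lambda=(\eta\Gamma)^{2/5}+D\le1$. Call a layer $\ell$ \emph{bad} if $d_\ell>\delta^3$. Call it \emph{regular} if there is no bad layer within distance $k_0=\lceil C_0\delta^{-9}\rceil+1$ of it. By \eqref{eq:back}, $\rho_j^{-2}=1+(Y_j/X_{j+1})\rho_{j+1}^{-2}$. If neither $j$ nor $j+1$ is bad, then $Y_j/X_{j+1}\ge1-C\delta^3$, and so
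\[
\rho_j^{-2}\ge\min\{\rho_{j+1}^{-2},\delta^{-2}\}+\tfrac12 .
\]
Also $|\rho_L|\le C\delta^3\le\delta$ if $L$ is not bad. Hence, if $\ell$ is regular, then $\max\{d_j,|\rho_j|\}\le D$ for all layers $j\in[\ell-k_0,\ell]$.

Lemma \ref{lem:lyap} therefore applies with $\ell_1=\ell$. We take $\ell_0=1$ if no layer is bad or if $\ell\le k_0$. Otherwise $\lambda\ge\delta^3$, and we take $\ell_0=\ell-k_0+1$. Using \eqref{eq:norm} and $2|a\rho|\le\delta^{-1/2}a^2+\delta^{1/2}\rho^2$, we find that every regular layer satisfies
\[
\|\sigma(v_\ell)\|^2\le X_\ell\exp\big(2\Lambda_\ell+\delta^{1/2}\rho_\ell^2+C\delta^{-1/2}\lambda^3\big).
\]
For the other layers put $\Upsilon_\ell=1+\|u_\ell\|+\|\zeta_\ell\|+\|\omega_\ell\|$ and $\Upsilon_0=0$. In every layer, $\|v_\ell\|\le\Upsilon_\ell+\Upsilon_{\ell-1}$ and $|\Lambda_\ell|\le\Upsilon_\ell$. Unless $\ell$ is bad, $\Upsilon_\ell\le7$ and $X_\ell\ge\frac12$. Each bad layer makes at most $2k_0+1$ layers irregular. Let $X_\ell^\circ=1$ if $\ell$ is bad and $X_\ell^\circ=X_\ell$ otherwise, and let $S=L\min\{\eta\Gamma,1\}^{6/5}$. Then \eqref{eq:rep} gives
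\begin{equation}\label{eq:six}
\tfrac1n|\wt z^{(L)}|^2\le C\prod_{\ell<L}X_\ell^\circ\cdot e^{2\sum_{\ell<L}\Lambda_\ell}\cdot e^{C_\delta\sum_{\ell\text{ bad}}\Upsilon_\ell}\cdot e^{\delta^{1/2}\sum_\ell\rho_\ell^2}\cdot e^{C\delta^{-1/2}LD^3}\cdot e^{C_\delta S}.
\end{equation}

\emph{Step 3: moments.} By H\"older's inequality, it suffices to bound the twelfth moment of each of the six factors in \eqref{eq:six}. By Lemma \ref{lem:typical}, a given layer is bad with probability exponentially small in $n$.
\begin{enumerate}
\item The $X^\circ_\ell$ are independent, and $\E(X_\ell^\circ)^{12}\le M_{12}+\PP(\ell\text{ is bad})\le1+C_\delta/n$.
\item Since the $\Lambda_\ell$ are conditionally Gaussian, $\E e^{24\sum\Lambda_\ell}\le e^{576L/n}$.
\item The third factor is a product of independent terms, and each exponential moment of $\Upsilon_\ell$ is bounded in $n$. By Cauchy--Schwarz, each term has twelfth moment at most $1+C_\delta\PP(\ell\text{ is bad})^{1/2}$.
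\item By convexity, the twelfth moment is at most $\max_\ell\E e^{12\delta^{1/2}L\rho_\ell^2}$. For small $\delta$ this is bounded, by Lemma \ref{lem:mom}.
\item The fifth factor is at most $C_\delta$ when $D\le n^{-1/3}$. For $n^{-1/3}\le w\le\delta$ we have $\delta^{-1/2}Lw^3\le c_1\delta^{1/2}nw^2$. So for small $\delta$, by \eqref{eq:Dtail}, these values of $D$ contribute $o(1)$.
\item Let $C_\delta$ include the factor $12$. Since $0\le S\le L$, convexity gives
\[
e^{C_\delta S}\le(1+e^{C_\delta}S/L)^L\le\sum_{k=0}^L\frac{(e^{C_\delta}S)^k}{k!}.
\]
By \eqref{eq:Gamma}, $\|S\|_k\le C(L\eta^{6/5}+kc_0^{6/5})$ for $1\le k\le L$. Using $k!\ge(k/e)^k$, we conclude that
\[
\E e^{C_\delta S}\le \exp\big(C_\delta'L\eta^{6/5}\big)+\sum_{k\ge1}\big(C_\delta'c_0^{6/5}\big)^k,
\]
which is bounded when $c_0$ is small.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:blow}
There is $C=C(c_1)$ such that, if $L$ is large, $\sqrt n\le L\le c_1n$ and $\eta\ge C\bar\eta$, then
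\[
U(\eta)\ge\big(\eta/(C\bar\eta)\big)^{2L}.
\]
\end{proposition}

\begin{proof}
Let $\widehat\PP$ have density $\Pi^{2L}/M_{2L}^L$ with respect to $\PP$. Under $\widehat\PP$ the event $\mathcal A$ holds and the triples remain independent. Given $\chi_\ell$, only the law of $X_\ell$ is changed; the joint law of $p_\ell$, $(I-\chi_\ell)u_\ell$, $\zeta_\ell$ and $\omega_\ell$ is as before. The law of the rank $m_\ell$ of $\chi_\ell$ is reweighted by an increasing function, so $\widehat\PP(m_\ell\ge n/2)\ge\frac12$.

Put $\overline X=e^{30L/n}$ and $\bar\beta=e^{15c_1}$. Let $c_2=\frac12\E[|Z_1|\,\sigma(Z_2-\bar\beta|Z_1|)]>0$, where $Z_1,Z_2$ are independent standard Gaussians. Let $\mathcal G_\ell$ be the event that
\[
X_\ell\le\overline X,\qquad Y_\ell\ge1,\qquad \|(I-\chi_\ell)u_\ell\|,\ \|P^\perp_{p_\ell}\zeta_\ell\|,\ \|\omega_\ell\|\le2,\qquad \ip{p_\ell}{\sigma(q_\ell-\bar\beta p_\ell)}\ge c_2 .
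\]
Since $M_{2L}\ge1$ and $L^2\ge n$, Lemma \ref{lem:mom} gives $\widehat\PP(X_\ell>\overline X)\le M_{3L}\overline X^{-L}\le e^{-15/2}$. Condition on any $\chi_\ell$ with $m_\ell\ge n/2$. Then $Y_\ell\ge1$ has probability at least $\frac12-o(1)$ by the central limit theorem, and the last two conditions have probability $1-o(1)$ by the law of large numbers. Hence $\widehat\PP(\mathcal G_\ell)\ge\frac15$.

The event $\{-2\sqrt L\le Z\le-\sqrt L\}$ is independent of the $\mathcal G_\ell$ and has probability at least $e^{-3L}$. From the form of the density, $\widehat\PP(\Pi<M_{2L}^{1/2}/20)\le400^{-L}$. Therefore
\[
\mathcal G=\bigcap_\ell\mathcal G_\ell\cap\{-2\sqrt L\le Z\le-\sqrt L\}\cap\{\Pi\ge M_{2L}^{1/2}/20\}
\]
satisfies $\widehat\PP(\mathcal G)\ge(5e^3)^{-L}-400^{-L}\ge200^{-L}$.

We now work on $\mathcal G$. We have $\beta_L^2\le8L/n\le\overline X-1$, and \eqref{eq:back} gives $\beta_\ell^2\le\overline X\beta_{\ell+1}^2/(1+\beta_{\ell+1}^2)$. By induction,
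\[
\rho_\ell^2\le\beta_\ell^2\le\overline X-1\le\min\{\bar\beta^2,\,CL/n\}\qquad\text{for all }\ell .
\]
Since $f<0$ and $f^2\ge L\Pi/n$, the first identity in \eqref{eq:G} shows that the step is large in every layer:
\[
\eps_\ell\ge\eta|f|G_\ell=\frac{\eta f^2}{|\rho_\ell|\sqrt{X_\ell}}\ \ge\ \eps_*:=c\,\eta\sqrt{L/n}\;\Pi\ \ge\ \frac{c\,\eta}{20\,\bar\eta}.
\]
Since $p_\ell\ge0$ coordinatewise and $Y_\ell\ge1$, we also have $\ip{p_\ell}{\sigma(e_\ell)}\ge c_3:=c_2/\sqrt{1+\bar\beta^2}$. By \eqref{eq:chain}, $\|v_\ell-\eps_\ell\gamma_\ell e_\ell\|\le C$.

Suppose that $\gamma_\ell\ge c_3/4$, which is true for $\ell=1$. If $\eta/\bar\eta$ is large enough, it follows that
\[
\tfrac12c_3\,\eps_\ell\gamma_\ell\le\ip{p_\ell}{\sigma(v_\ell)}\le\|\sigma(v_\ell)\|\le2\eps_\ell\gamma_\ell .
\]
Thus $\gamma_{\ell+1}\ge c_3/4$, and by induction $\|\sigma(v_\ell)\|\ge c_3^2\eps_*/8$ for every $\ell$. By \eqref{eq:rep},
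\[
\tfrac1n\E|\wt z^{(L)}|^2\ge\big(c\eta\sqrt{L/n}\big)^{2L}\,\E[\Pi^{2L};\mathcal G]=(c\eta/\bar\eta)^{2L}\,\widehat\PP(\mathcal G).
\]
The claim follows from $U(\eta)\ge\frac1{2n}\E|\wt z^{(L)}|^2-\frac1n\E|z^{(L)}|^2$ and $\frac1n\E|z^{(L)}|^2=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
To prove \eqref{eq:main}, it suffices to show that $\eta^*/\min\{L^{-5/6},\bar\eta\}$ can tend neither to $\infty$ nor to $0$ along a sequence with $L\to\infty$ and $L\le c_1n$. Passing to a subsequence, we may assume $L/n\to\tau$.

In Theorem \ref{thm:law} we have $I=\nu^{6/5}I_1+\nu^{3/5}I_2$, where $I_1>0$ and $I_2$ do not depend on $\nu$. So the limiting variable tends to infinity almost surely as $\nu\to\infty$. By Fatou's lemma there is a fixed $\nu$ with $\liminf U(\nu L^{-5/6})>1$, and hence $\eta^*=O(L^{-5/6})$. If $L^2\ge n$, then $\eta^*\le C\bar\eta$ by Proposition \ref{prop:blow}. If $L^2<n$, then $\bar\eta\ge e^{-5}\ge L^{-5/6}$ by Lemma \ref{lem:mom}. So the ratio stays bounded.

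Suppose that the ratio tends to $0$. Then Proposition \ref{prop:ui} and Theorem \ref{thm:law} with $\nu=0$ give $U(\eta^*)\to0$, contradicting $U(\eta^*)=1$. This proves \eqref{eq:main}.

\emph{(i)} Here $\tau=0$, and Lemma \ref{lem:mom} gives $L^{5/6}\bar\eta\ge n^{1/2}L^{1/3}e^{-5L^2/n}$. The right side is at least $e^{-5}n^{1/2}$ when $L^2\le n$, and at least $n^{2/3}e^{-5L^2/n}$ otherwise. By assumption it therefore tends to infinity, so Proposition \ref{prop:ui} applies at $\eta=\eta^*$. By Theorem \ref{thm:law}, every limit point $\nu$ of the bounded sequence $L^{5/6}\eta^*$ satisfies
\[
2\Big(\exp\big(\tfrac12(\pi^4/18)^{1/5}\nu^{6/5}\big)-1\Big)^2=1 .
\]
The only nonnegative solution is $\nu=c_*$.

\emph{(ii)} Let $k=2L$, so that $\sqrt n\ll k\ll n$. In \eqref{eq:M} keep the terms with $2m/n-1\in[k/n,\,k/n+n^{-1/2}]$. By Stirling's formula their total binomial weight is $\exp(-(\frac12+o(1))k^2/n)$. Each of the corresponding products is at least $\prod_{j<k}(1+(k+4j)/n)=\exp((3+o(1))k^2/n)$. Together with Lemma \ref{lem:mom}, this gives $\log M_{2L}=(10+o(1))L^2/n$. Consequently
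\[
\bar\eta=n^{1/4}e^{-(5+o(1))L^2/n},\qquad L^{-5/6}=n^{-5/12}e^{o(L^2/n)} .
\]
By assumption the first of these is eventually the smaller, and the claim follows from \eqref{eq:main}.

\emph{(iii)} Write $m=n(1+w)/2$ in \eqref{eq:M}. A term with $w<0$ is at most the term with $-w$ in its place. So $M_{2L}$ is within a factor $n+1$ of the largest term with $w\in[0,1]$. Stirling's formula and a Riemann sum approximation, both uniform in $w$, give $\frac1n\log M_{2L}\to2\Phi(\tau)$. Taking $w=0$ shows that $\Phi(\tau)>0$. The claim again follows from \eqref{eq:main}.
\end{proof}

\section{Conclusion}
For a ReLU MLP with one output and a batch of size one, the maximal update criterion applied to a full gradient step gives $\eta^*\asymp\min\{L^{-5/6},\bar\eta\}$ at all large depths $L=O(n)$. The first term reflects neurons that switch during the step, and it governs typical initializations throughout this range. The second reflects rare initializations with large gradients, and it governs the mean square once $L^2$ exceeds $\frac2{15}n\log n$. The linearized update detects neither effect.

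These results concern the criterion \eqref{eq:def}. They make no claim about the learning rate that minimizes the loss after many steps, for which \cite{Wu} reports exponents near $-3/2$ in other architectures. Larger batches, output dimension comparable to the width, and later steps of training are not treated here.

\end{document}
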